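# Polynomial-Time Learning of Deep Graph Convolutional Networks from Overlapping Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization analyses of graph convolutional networks (GCNs) treat the correlation between nodes with overlapping neighborhoods as a cost. This paper shows that the same correlation can remove the computational hardness of learning deep networks. We consider depth-$L$ GCNs on a product of $L$ graphs of degree $D$, such as ring lattices or nearest-neighbor graphs, where each layer aggregates along one factor. The widths, Lipschitz activations and weights are arbitrary, subject to a bound $B$ on the product of the layer norms. The bounded i.i.d. features have an unknown distribution, and the labels need not come from a network. For every fixed $L$, we give a sampling strategy and an algorithm that reach the optimal risk up to $\epsilon$ in polynomial time, once $D$ exceeds $(B/\epsilon)^2$ by a logarithmic-squared factor. Under a standard lattice assumption, the exponent $2$ cannot be lowered, and no polynomial-time learner succeeds from independently sampled nodes of the same graphs.

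## 1 Introduction

GCNs compute the embedding of a node from the embeddings of its neighbors (Kipf & Welling, 2017). On large graphs they are trained on sampled parts of the topology (Hamilton et al., 2017). Li et al. (2022) gave the first generalization guarantee for such training. They showed that a three-layer GCN competes with the best function in a class of smooth targets.

Their bound depends on a power-series complexity of the target, composed once per layer. It excludes ReLU targets and can grow exponentially with the scale of the weights. It also pays a factor $(1+\delta)^4$, where $\delta$ is the maximum degree, because nearby nodes give correlated samples. They name deep GCNs and active sampling as open directions.

For independent examples, superpolynomial cost is unavoidable under cryptographic assumptions, even with one hidden layer (Song et al., 2021). Deep fully connected networks remain hard when the learner may query any input (Chen et al., 2022). But the nodes of a graph are not independent examples, and a GCN is not fully connected. This raises the following question:

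> *Can the graph, sampled in the right way, make deep networks with worst-case weights efficiently learnable?*

**Contributions.** The answer is yes for product graphs with overlapping neighborhoods.

*First*, we give a polynomial-time agnostic learner for GCNs of any fixed depth and any width (Theorem 3.1). It reads the labels of existing nodes in one fixed graph and never chooses a feature. To our knowledge, no earlier guarantee for deep GCNs is polynomial in the weight norms and in $1/\epsilon$.

*Second*, if labels can also be observed after one node resamples its neighbors, the cost is a fixed polynomial in the size of the receptive field, at every depth (Theorem 3.2).

*Third*, both overlap and large degree are necessary under a lattice assumption. For fixed accuracy, the degree threshold is $B^{2+o(1)}$ (Theorem 3.3).

These results do not subsume the theorem of Li et al., which treats SGD on general graphs. Our learner is spectral, its output is not a ReLU network, and Theorem 3.1 uses the product structure.

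### 1.1 Related Works

**Generalization analyses of GCNs.** Zhang et al. (2020) recover one-hidden-layer GCNs with Gaussian features. Li et al. (2022) build on the three-layer analysis of Allen-Zhu et al. (2019). Liu et al. (2026) study the effects of batch size and fan-out.

**Efficient learning of feed-forward networks.** Kernel methods learn norm-bounded networks at a cost at least exponential in the norm (Shalev-Shwartz et al., 2011; Zhang et al., 2016). Fully polynomial algorithms are known for one hidden layer, either with queries (Chen et al., 2021) or with positive output weights (Diakonikolas et al., 2026). For deep networks of width $S$ on Gaussian inputs, the agnostic query learner of Diakonikolas et al. (2024) takes time $\mathrm{poly}(d)\,2^{\mathrm{poly}(LS/\epsilon)}$.

**Correlated examples and tensor methods.** Bshouty et al. (2005) showed that correlated passive examples can replace queries in learning DNF. Roch (2006) ran the algorithm of Goldreich & Levin (1989) on pairs taken from a cyclic walk.

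Our layer-wise compression is a statistical form of the tensor-train and hierarchical SVDs (Oseledets, 2011; Grasedyck, 2010). Bakshi et al. (2025) use a related sweep to learn quantum states agnostically. We also use the iterated Cauchy–Schwarz argument for box norms (Gowers, 2007), the kernel of Shalev-Shwartz et al. (2011), and boosting in the style of Kalai & Kanade (2009). The hardness proof adapts Song et al. (2021).

The new steps are Lemmas B.2 and B.4. The first exposes inner layers using only output labels. The second shows that aggregation keeps the complexity of a target from being exponentiated at each layer.

### 1.2 Notations

Write $[D]=\{1,\dots,D\}$. The Euclidean or Frobenius norm is $\|\cdot\|$, and $\|g\|_2=(\mathbb E|g|^2)^{1/2}$. The pairing $a\cdot b=\sum_i a_ib_i$ is bilinear, also for complex vectors.

A real random vector $\phi$ is *sub-orthonormal* if $\mathbb E\,\phi\phi^\top\preceq I$. In that case
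$$\|a\cdot\phi\|_2\le\|a\|,\qquad \|\mathbb E[g\phi]\|\le\|g\|_2 .\tag{1}$$
The property is preserved by tensor products of independent vectors, and by $\phi\mapsto U^\top\phi$ when $U$ has orthonormal columns. Running times count real arithmetic operations, with singular value decompositions at polynomial cost.

## 2 Learning GCNs from Overlapping Neighborhoods: Formulation and Main Components

**Graph setup.** For $j\in[L]$, let $G_j$ be a possibly directed graph on $V_j$. Each $u\in V_j$ has a set $\mathcal N_j(u)$ of $D$ neighbors, which may include $u$. The node set is $V=V_1\times\dots\times V_L$, of size $N$.

The matrix $A_\ell$ has entry $D^{-1/2}$ at $(v,v')$ if $v'_\ell\in\mathcal N_\ell(v_\ell)$ and all other coordinates agree. Its other entries are zero. For $L=1$ this is an ordinary graph. For $L=2$ it includes spatio-temporal models that aggregate over a time window and then over nearby sensors.

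**Target networks.** Let $H_0$ be the feature matrix. The targets are
$$H_\ell=\sigma\big(A_\ell(H_{\ell-1}-\mathbb EH_{\ell-1})W_\ell\big),\qquad f=H_Lc .$$
The centering and the factor $D^{-1/2}$ preserve variance, as batch normalization does.

Each neuron may have its own unknown $1$-Lipschitz activation with $|\sigma(0)|\le1$, and the widths are unrestricted. The columns of $W_1$ have Euclidean norm at most $1$. The columns of later $W_\ell$ have $\ell_1$ norm at most $1$, and $\|c\|_1\le B$. A network with larger layer norms takes this form after its activations are rescaled, with $B$ the product of the norms.

If all factors are equal, the same function is computed by a GCN that uses one adjacency matrix in every layer. The graph to use has edges $(v_1,\dots,v_L)\to(u,v_1,\dots,v_{L-1})$ for $u\in\mathcal N(v_L)$.

**Concept class.** The output at $v$ depends on the array $X(v)$ of features on its *receptive field* $\prod_j\mathcal N_j(v_j)$. A *level-$\ell$ array* is indexed by $[D]^\ell$. Its slices $X_1,\dots,X_D$ along axis $\ell$ are its *children*. For a function $g$ of a child, put
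$$\mathcal Ag=D^{-1/2}\sum_{t=1}^D\big(g(X_t)-\mathbb Eg\big).$$
The concept class is $B\mathcal G_L$, where
$$\mathcal G_0=\{x\mapsto w\cdot x:\|w\|\le1\},\qquad 
\mathcal G_\ell=\Big\{\sum_kc_k\sigma_k(\mathcal Ag_k):\ \sum_k|c_k|\le1,\ g_k\in\mathcal G_{\ell-1}\Big\}.\tag{2}$$

**Data and risk.** The features are i.i.d. from an unknown distribution on the unit ball of $\mathbb R^d$. Given the features, the labels are independent with $y_v\sim Q(\cdot\mid X(v))$.

The only assumption on $Q$ is that the order in which neighbors are listed is irrelevant. That is, $Q$ is invariant under the group $\mathfrak S$ that permutes the indices along each axis.

As in Li et al. (2022), the loss $\mathcal L(\cdot,y)$ is nonnegative, convex, $1$-Lipschitz and $1$-smooth, with $\mathcal L(0,y)\le1$. For a possibly randomized real-valued predictor $h$, define
$$\mathrm{Risk}(h)=\mathbb E\,\mathcal L(h(X),y),\qquad \mathrm{OPT}=\inf_{f\in B\mathcal G_L}\mathrm{Risk}(f).$$
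The risk is the expected loss at any node whose receptive field was not read in training.

## 3 Main Algorithmic and Theoretical Results

### 3.1 Informal Key Theoretical Findings

**1. Aggregation limits the complexity of depth.** A Fourier mode of a neuron is a product of one factor per neighbor. Each neighbor enters with weight $D^{-1/2}$, so its factor has a rapidly convergent expansion in the modes of the layer below.

**2. Overlap reveals inner layers.** Multiplying the labels of two nodes that share all but one neighbor cancels the rapidly varying phase of the shared neighbors. Repeating this along successive axes isolates any chosen layer.

**3. The sampling strategy decides tractability.** On the same graph, overlapping samples give a polynomial-time algorithm, while independent samples leave a cryptographically hard problem.

### 3.2 Graph Sampling Strategy

Two nodes $u^0,u^1$ of a factor form an *$s$-pair* if each has exactly $s$ neighbors that the other lacks. We list these private neighbors first, followed by the common neighbors in the same order for both nodes.

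A *box of type $(\ell,t)\in[L]\times[D]$* consists of one node in each factor $j<\ell$ and one $s_j$-pair in each factor $j\ge\ell$, where
$$s_\ell=t,\qquad s_j=1\quad(j>\ell).$$
Its *corners* are the $2^{L-\ell+1}$ nodes of $V$ obtained by choosing a member $\omega_j\in\{0,1\}$ of each pair. Let $X^\omega$ be the array of corner $\omega$. Let $P^\omega$ consist of its entries with $i_j\le s_j$ for all $j\ge\ell$. Thus $P^\omega$ is a list of $t$ arrays of level $\ell-1$. The $P^\omega$ occupy disjoint nodes, so they are independent.

The *footprint* of a box is the union of its corners' receptive fields. The graph is *$n$-rich* if every list of $n$ types can be realized by boxes with disjoint footprints. Products of ring lattices and of random nearest-neighbor graphs are $n$-rich at size polynomial in $n$ and $D$, for fixed $L$ (Lemma A.1).

The sampler fixes such boxes before seeing any data. A *fresh* box is one not used earlier, and a fresh node is a corner of a fresh box.

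### 3.3 The Algorithmic Framework

**Table 1. Parameter choices.**

| Parameter | Value | Parameter | Value |
|---|---|---|---|
| $R$ | $10LB/\epsilon$ | $q$ | $2^L$ |
| $K$ | $6\ln(4R)$ | $\lambda$ | $\nu^q/2$ |
| $H$ | $BK+1$ | $\mu$ | $(\nu/3)^4$ |
| $\tau$ | $\epsilon/(52H)$ | $m$ | $\lceil200/\mu^2+4/\lambda^2\rceil$ |
| $\nu$ | $\tau/(3(2D)^L)$ | $n$ | $\lceil400LDm^{2q}/(\tau\lambda)^2\rceil$ |

Let $p(0)=0$ and $p'(z)=\mathrm{sign}(z)\min\{(|z|-BK)_+,1\}$. The algorithm descends on the penalized loss $J(z,y)=\frac12(\mathcal L(z,y)+p(z))$.

**Algorithm 1 (layer-wise training with box sampling).** Build an input embedding $\phi_0$ from $m$ fresh features, as in Lemma A.2. Set $h=0$ and repeat the following round.

1. Define the residual at a labeled node as $r=\partial_zJ(h(X),y)$.
2. For $\ell=1,\dots,L$, set $\psi_0=1$ and do the following for $t=1,\dots,D$.
   - Put $\Psi_t(X_1,\dots,X_t)=\psi_{t-1}(X_1,\dots,X_{t-1})\otimes\phi_{\ell-1}(X_t)$.
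   - Let $\widehat M$ be the average of $\bigotimes_\omega r_\omega\Psi_t(P^\omega)$ over $n$ fresh boxes of type $(\ell,t)$.
   - View $\widehat M$ as a matrix whose rows are indexed by its first tensor factor. Let the columns of $U_t$ be its left singular vectors with singular value above $\lambda$. Set $\psi_t=U_t^\top\Psi_t$.

   After step $t=D$, set $\phi_\ell=\psi_D$.
3. Put $\Theta(X)=2^{-1/2}\big(\phi_L(\pi X),\,h(X)/H\big)$, with a new uniformly random $\pi\in\mathfrak S$. Let $\hat c$ be the average of $r\Theta$ over $n$ fresh nodes.
4. If $\|\hat c\|\le3\tau$, return $h$. Otherwise replace $h$ by $h-\hat c\cdot\Theta$, clipped to $[-H,H]$.

The predictor uses one random permutation per round. These permutations are drawn independently at each node, and all occurrences of $h$ at that node use the same draws. Each $\phi_L$ is itself a depth-$L$ graph network, with a recurrent aggregator whose weights are shared across nodes.

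### 3.4 Generalization Guarantee

**Theorem 3.1.** *Let $L\ge1$, $B\ge1$, $\epsilon\in(0,1]$ and $R=10LB/\epsilon$. Suppose that*
$$D\ge\big(17R\ln(4R)\big)^2.\tag{3}$$
*There is $n_*=D^{O(L4^L)}$ such that the following holds on every $n_*$-rich product graph, for every feature distribution and every invariant label law. With probability at least $0.99$, Algorithm 1 uses at most $n_*$ boxes and $d\cdot D^{O(L4^L)}$ operations on them, and returns $h$ with*
$$\mathrm{Risk}(h)\le\mathrm{OPT}+\epsilon .$$

The implied constants are absolute. The number of labels does not depend on the width, on $d$, or on $N$. For fixed $L$ and $D$ of the order in (3), the total cost is $d\cdot\mathrm{poly}(B/\epsilon)$.

The factor $4^L$ is the price of using only the labels of a fixed graph. It disappears if a simulator or teacher can label resampled computation trees. A *resampled pair of type $(\ell,t)$* consists of an array $X$ and a copy in which the first $t$ children of its first level-$\ell$ subarray are redrawn. The two arrays receive conditionally independent labels from $Q$.

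**Theorem 3.2.** *Assume (3). Given independent resampled pairs of each type, the risk guarantee of Theorem 3.1 is achieved with $D^{O(L)}$ pairs and $d\cdot D^{O(L)}$ operations.*

The lower bounds use continuous learning with errors.

**Assumption (CLWE).** Let $w$ be a uniformly random unit vector in $\mathbb R^d$, and fix any $C>0$. No polynomial-time algorithm distinguishes, with constant advantage, independent samples
$$(z,\ 6\sqrt d\,w\cdot z+\xi\bmod2\pi),\qquad z\sim N(0,I_d),\quad\xi\sim N(0,d^{-C}),$$
from samples whose second coordinate is uniform and independent of $z$.

Bruna et al. (2021) derive this assumption from the quantum hardness of approximating worst-case lattice problems within polynomial factors.

**Theorem 3.3.** *Assume CLWE. Fix $L\ge1$, the logistic loss and $\epsilon=1/50$, and consider products of arbitrarily large ring lattices. Call a learner efficient if it and its predictor run in time $\mathrm{poly}(d,B,D)$, and it reaches risk $\mathrm{OPT}+\epsilon$ with probability at least $2/3$.*

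*(a) Fix any $C$. Even on the instances with $D\ge B^C$, no efficient learner uses only labeled nodes that are chosen independently of the data and have pairwise disjoint receptive fields.*

*(b) Fix any $c>0$. No learner is efficient on all instances with $D\ge B^{2-c}$, whichever nodes it reads.*

Part (a) covers uniform node sampling on a large graph. Indeed, $k$ uniformly sampled nodes have disjoint receptive fields with probability at least $1-k^2(2D)^L/N$.

## 4 Conclusion

On product graphs with overlapping neighborhoods, GCNs of any fixed depth and any width are agnostically learnable in polynomial time. Large degree and correlated samples, which weaken earlier guarantees, are both necessary for this under CLWE. The polynomial exponents here are too large for practice, and we report no experiments. It remains open whether SGD can exploit boxes, and whether a similar result holds when all layers share one undirected adjacency matrix.

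## A Preliminaries

A *ring lattice* has node set $\mathbb Z_{N_j}$ and neighborhoods $u+I$, where $I$ is an interval of $D$ integers and $N_j\ge2D$. A *random nearest-neighbor graph* is built on a Poisson process on a cubic flat torus of fixed dimension $k$, with $D$ points per unit ball on average. The neighbors of a point are its $D$ nearest points, including itself.

**Lemma A.1.** *(a) A product of ring lattices is $\lfloor N/(4D)^L\rfloor$-rich.*

*(b) There is $C=C(k)$ such that the following holds for $D\ge C$ and torus volume at least $nD^C$. With probability at least $1-e^{-D}$, the random nearest-neighbor graph contains $n$ $s$-pairs for every $s\in[D]$, and the neighborhoods of different pairs are disjoint. Any product of graphs with this property, possibly together with ring lattices, is $n$-rich.*

**Proof.** (a) The product contains at least $N/(4D)^L$ disjoint cubes of side $2D$. In a ring lattice, $u$ and $u+s$ form an $s$-pair whose neighborhoods cover $D+s$ consecutive nodes. Hence each cube contains the footprint of a box of any type.

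(b) Fix $s$ and a cube of side $10$. For points $u,u'$, consider the intersection of their unit balls and the two set differences. Call $(u,u')$ *good* if:

- $u$ is within distance $1$ of the center of the cube;
- the Poisson mean of each difference is within $1/4$ of $s-1/2$;
- each difference contains $s$ points, and the intersection contains $D-s$.

A good pair is an $s$-pair with both neighborhoods inside the cube.

The volume of a difference is Lipschitz in $\|u-u'\|$, so the admissible positions of $u'$ have volume $\Omega(D^{-k})$. Given $u,u'$, the required numbers of other points in the three regions are nonnegative. (If $u,u'$ lie in the intersection, it fills a constant fraction of the ball, so $D-s\ge2$.) These numbers are within $3$ of the Poisson means, which lie in $[1/4,D]$. Each count therefore occurs with probability $\Omega(D^{-1/2})$.

By the Mecke formula, the expected number of good pairs is at least $D^{-O(1)}$. Its second moment is $O(D^4)$. So a good pair exists with probability at least $D^{-O(1)}$.

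Disjoint cubes are independent. Assign $nD^{O(1)}$ cubes to each $s$ and apply a Chernoff bound. Richness follows because footprints that are disjoint in one coordinate are disjoint. ∎

**Lemma A.2 (input embedding).** *From $m$ features one can compute a map $\phi_0$ of dimension at most $m$ such that, with probability at least $0.995$, $\phi_0$ is sub-orthonormal and*
$$\|\chi-\mathbb E[\chi\phi_0]\cdot\phi_0\|_2\le\nu e^{\|\theta\|}\qquad\text{for all }\chi(x)=e^{i\theta\cdot x},\ \theta\in\mathbb R^d.$$

**Proof.** Let $\Phi(x)=\bigoplus_{k\ge0}2^{-(k+1)/2}x^{\otimes k}$. Then $\Phi(x)\cdot\Phi(x')=1/(2-x\cdot x')$ and $\|\Phi\|\le1$. The exponential series gives $\chi=u\cdot\Phi$ with $\|u\|\le\sqrt2e^{\sqrt2\|\theta\|}$.

Let $\Sigma=\mathbb E\,\Phi\Phi^\top$, and let $\widehat\Sigma$ be its empirical version. Since $\mathbb E\|\widehat\Sigma-\Sigma\|^2\le1/m$, we have $\|\widehat\Sigma-\Sigma\|\le\mu$ with probability at least $0.995$. Assume this event.

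Let $\Gamma$ project onto the span of the sampled vectors. Set $\phi_0=(\widehat\Sigma+\mu I)^{-1/2}\Gamma\Phi$, written in an orthonormal basis of that span. This map is computable from kernel values. It is sub-orthonormal because $\Sigma\preceq\widehat\Sigma+\mu I$.

Put $\delta=\sqrt\mu\|u\|$ and $v=(\widehat\Sigma+\mu I)^{1/2}\Gamma u$. Since $\widehat\Sigma(I-\Gamma)=0$ and $u^*\Sigma u=1$,
$$\|\chi-v\cdot\phi_0\|_2\le\delta,\qquad\|v\|^2\le1+2\delta^2 .$$
Thus $\alpha=\mathbb E[\chi\phi_0]$ satisfies $\|\alpha\|\|v\|\ge|\mathbb E[\bar\chi\,v\cdot\phi_0]|\ge1-\delta$. For $\delta\le1$, (1) gives
$$\|\chi-\alpha\cdot\phi_0\|_2^2\le1-\|\alpha\|^2\le1-\frac{(1-\delta)^2}{1+2\delta^2}\le3\delta .$$
The bound $3\delta$ is trivial for $\delta>1$. Finally, $\sqrt{3\delta}\le3\mu^{1/4}e^{\|\theta\|}=\nu e^{\|\theta\|}$. ∎

## B Node Prediction for $L$ Layers

Condition (3) implies $\sqrt D\ge eRK$, and in particular $\sqrt D\ge\max\{R,42\}$. We assume throughout that Lemma A.2 succeeds. Then every $\Psi_t$, $\psi_t$ and $\phi_\ell$ is sub-orthonormal.

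### B.1 Function approximation

Define $\widetilde{\mathcal G}_\ell$ by (2), with activations that are real trigonometric polynomials $\sum_k\gamma_ke^{i\theta_ks}$ satisfying $|\theta_k|\le R$ and $\sum_k|\gamma_k|\le K$. These classes are convex and symmetric. For $\ell\ge1$ their members are bounded by $K$.

**Lemma B.1.** *For every $g\in\mathcal G_L$ there is $\tilde g\in\widetilde{\mathcal G}_L$ with $\|g-\tilde g\|_2\le5L/R$.*

**Proof.** *Tails.* We show by induction that every $g\in\mathcal G_\ell$ satisfies
$$\mathrm{Var}\,g\le1,\qquad\mathbb Ee^{|g-\mathbb Eg|}\le8,\qquad\mathbb Ee^{\pm\mathcal Ag}\le2 .$$
The first two bounds hold for $\ell=0$. At any level they imply the third, since
$$\mathbb Ee^{\pm\mathcal Ag}\le\Big(1+\frac1{2D}+\frac8{D^{3/2}}\Big)^D\le e^{1/2+8/\sqrt D}\le2 .$$
Now let $S=\mathcal Ag$, and let $S'$ be an independent copy. For a $1$-Lipschitz $\sigma$ we have $\mathrm{Var}\,\sigma(S)\le\mathrm{Var}\,S\le1$ and
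$$\mathbb E\cosh(\sigma(S)-\mathbb E\sigma(S))\le\mathbb E\cosh(S-S')\le4 .$$
Both bounds pass to the combinations in (2) by convexity. Since $e^{|s|}\le2\cosh s$, the induction closes.

*One activation.* Put $\Lambda=2\ln(4R)$. Let $T$ be the triangle wave of period $4\Lambda$ that equals the identity on $[-\Lambda,\Lambda]$. Then $|T(s)-s|\le2(|s|-\Lambda)_+$, and
$$\mathbb E(|S|-\Lambda)_+^2\le e^{-\Lambda}\,\mathbb Ee^{|S|}\le4e^{-\Lambda}.$$
Hence $\|\sigma(S)-\sigma(T(S))\|_2\le1/R$.

Let $\tilde\sigma$ be the convolution of $\sigma\circ T$ with the Jackson density $\frac{3R}{8\pi}\big(\frac{\sin(Rs/4)}{Rs/4}\big)^4$. This density has second moment $12/R^2$, and its Fourier transform is supported in $[-R,R]$. So $\tilde\sigma$ is a $1$-Lipschitz trigonometric polynomial with frequencies at most $R$, uniformly within $4/R$ of $\sigma\circ T$.

Its frequencies are $\theta_k=\pi k/(2\Lambda)$, and Parseval's identity gives $\sum_k\theta_k^2|\gamma_k|^2\le1$. By Cauchy–Schwarz,
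$$\sum_k|\gamma_k|\le(1+\Lambda)+2\Lambda/\sqrt3\le3\Lambda=K .$$

*The network.* Replace every $\sigma$ by $\tilde\sigma$. Independence of the children gives $\|\mathcal Ag-\mathcal A\tilde g\|_2\le\|g-\tilde g\|_2$. Therefore
$$\|\sigma(\mathcal Ag)-\tilde\sigma(\mathcal A\tilde g)\|_2\le5/R+\|g-\tilde g\|_2 ,$$
and the lemma follows by induction on the level. ∎

### B.2 The box inequality

Fix a round, condition on the earlier rounds, and put $F(X)=\mathbb E[r\mid X]$. Then $|F|\le1$. Moreover, $F$ is $\mathfrak S$-invariant, because $Q$ is invariant and $h$ sees $X$ only through independent uniform permutations.

Within a full array $X$, let $Z_\ell$ be the level-$\ell$ subarray with $i_{\ell+1}=\dots=i_L=1$. Let $C_j$ be the part of $Z_j$ outside $Z_{j-1}$. Then $Z_\ell,C_{\ell+1},\dots,C_L$ partition $X$. For a complex function $g$ of a level-$\ell$ array, define the seminorm
$$\|g\|_{(\ell)}=\sup_{\|b_j\|_2\le1}\Big|\mathbb E\Big[F(X)\,g(Z_\ell)\prod_{j>\ell}b_j(C_j)\Big]\Big| .$$
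It satisfies $\|g\|_{(\ell)}\le\|g\|_2$ and $\|g\|_{(L)}=|\mathbb E[Fg]|$.

If $g$ is the product of a function $g'$ of child $t$ and a function $b$ of the other children, then
$$\|g\|_{(\ell)}\le\|g'\|_{(\ell-1)}\|b\|_2 .\tag{4}$$
To see this, swap the indices $1$ and $t$ along axis $\ell$ in all of $X$. The swap preserves $F$, the law of $X$, and the set of positions in each $C_j$ with $j>\ell$. It turns $g'$ into a function of $Z_{\ell-1}$ and $b$ into a function of $C_\ell$.

Given the features, the residuals at the corners of a box are independent. So at step $(\ell,t)$, conditionally on the earlier steps, $\widehat M$ has mean
$$M=\mathbb E\bigotimes_\omega F(X^\omega)\Psi_t(P^\omega).$$
The $P^\omega$ are independent, so (1) gives $\|M\|\le1$.

Call the step *accurate* if $\|\widehat M-M\|\le\lambda$. An accurate step has $\|\widehat M\|\le2$, so it retains at most $4/\lambda^2\le m$ singular vectors. Lemmas B.2–B.4 assume that all steps of the round are accurate.

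**Lemma B.2.** *At step $(\ell,t)$, let $a$ be a complex vector with $\|a\|\le1$ and $U_t^\top a=0$. Let $b$ be a function of the children $X_{t+1},\dots,X_D$ with $\|b\|_2\le1$. Then*
$$\|(a\cdot\Psi_t)\,b\|_{(\ell)}\le\nu .$$

**Proof.** Fix $b_{\ell+1},\dots,b_L$ as in the seminorm. In this proof only, write $b_\ell=b$ and let $C_\ell$ denote the last $D-t$ children of $Z_\ell$. For every $j\ge\ell$, the part $C_j$ then consists of the entries with $i_j>s_j$ and $i_{j+1}=\dots=i_L=1$.

Let $\Omega_j$ be the set of corners with $\omega_k=0$ for all $\ell\le k\le j$. Let $\mathcal C$ denote complex conjugation. For $\ell-1\le j\le L$, define
$$I_j=\mathbb E\prod_{\omega\in\Omega_j}\mathcal C^{|\omega|}\Big[F(X^\omega)\,\big(a\cdot\Psi_t(P^\omega)\big)\prod_{k=\ell}^jb_k(C_k^\omega)\Big].$$
The parts $P^\omega$ and $C_k^\omega$ that appear here are pairwise disjoint, so the integrand is square-integrable. We must bound $|I_L|$.

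We claim that $|I_j|^2\le I_{j-1}$ for $j\ge\ell$. Call an entry *common* if its $j$-th index exceeds $s_j$, and *private* otherwise. Write the integrand of $I_j$ as $\beta Y$, where
$$\beta=\prod_{\omega\in\Omega_j}\mathcal C^{|\omega|}b_j(C_j^\omega).$$
The function $\beta$ depends only on common entries. Its factors are independent, so $\|\beta\|_2\le1$. Hence
$$|I_j|^2\le\mathbb E\big|\mathbb E[Y\mid\text{common entries}]\big|^2=\mathbb E\big[Y\overline{Y'}\big],$$
where $Y'$ is $Y$ evaluated on an independent copy of all the private entries. Passing to that copy has exactly the effect of changing $\omega_j$ from $0$ to $1$ at every corner. So $\mathbb E[Y\overline{Y'}]=I_{j-1}$, which proves the claim.

Iterating the claim gives
$$|I_L|^{2^{L-\ell+1}}\le I_{\ell-1}=M\cdot\bigotimes_\omega\mathcal C^{|\omega|}a .$$
Replacing $M$ by $\widehat M$ changes the right side by at most $\lambda$. The resulting expression has modulus at most $\lambda$, because its first factor $a$ is orthogonal to all retained singular vectors. Thus $|I_L|^{2^{L-\ell+1}}\le2\lambda=\nu^q$. Since $2^{L-\ell+1}\le q$ and $\nu\le1$, we get $|I_L|\le\nu$. ∎

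### B.3 Coupling the targets to the learned embeddings

Define
$$\Pi_\ell g=\mathbb E[g\phi_\ell]\cdot\phi_\ell,\qquad\mathrm{err}_\ell(g)=\|g-\Pi_\ell g\|_{(\ell)} .$$
The map $\Pi_\ell$ is linear, so $\mathrm{err}_\ell$ is a seminorm. By (1) it is at most $2\|g\|_2$.

**Lemma B.3.** *Let $\chi$ be a function of a level-$(\ell-1)$ array with $\|\chi\|_2\le1$. Then*
$$\mathrm{err}_\ell\Big(\prod_{t=1}^D\chi(X_t)\Big)\le D\big(\mathrm{err}_{\ell-1}(\chi)+\nu\big).$$

**Proof.** Let $\beta=\mathbb E[\chi\phi_{\ell-1}]$ and $\alpha_t=\mathbb E[\psi_t\prod_{s\le t}\chi(X_s)]$. These vectors have norm at most $1$. Independence gives $\alpha_t=U_t^\top(\alpha_{t-1}\otimes\beta)$.

Put $g_t=(\alpha_t\cdot\psi_t)\prod_{s>t}\chi(X_s)$. Then $g_0$ is the product in the statement, and $g_D=\Pi_\ell g_0$. With $a_t=(I-U_tU_t^\top)(\alpha_{t-1}\otimes\beta)$, we have
$$g_{t-1}-g_t=\Big[(\alpha_{t-1}\cdot\psi_{t-1})\,(\chi-\Pi_{\ell-1}\chi)(X_t)+a_t\cdot\Psi_t\Big]\prod_{s>t}\chi(X_s).$$
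By (4), the first term has seminorm at most $\mathrm{err}_{\ell-1}(\chi)$. By Lemma B.2, the second has seminorm at most $\nu$. Sum over $t$. ∎

**Lemma B.4.** *Every $g\in\widetilde{\mathcal G}_L$ satisfies*
$$|\mathbb E[Fg]|\le K\big(\|\mathbb E[F\phi_L]\|+\tau\big).$$

**Proof.** Put $\nu_\ell=(2D)^\ell\nu$. We prove by induction that
$$\mathrm{err}_\ell\big(e^{i\rho g/\sqrt D}\big)\le\nu_\ell\,e^{\rho/R}\qquad\text{for all }g\in\widetilde{\mathcal G}_\ell,\ \rho\ge0.\tag{5}$$
For $\ell=0$ this follows from Lemma A.2 and $\sqrt D\ge R$.

Assume (5) at level $\ell-1$, and let $g'\in\widetilde{\mathcal G}_{\ell-1}$. Up to a constant phase, $e^{i\rho\mathcal Ag'}$ equals $\prod_te^{i\rho g'(X_t)/\sqrt D}$. Lemma B.3 therefore gives
$$\mathrm{err}_\ell\big(e^{i\rho\mathcal Ag'}\big)\le D\big(\nu_{\ell-1}e^{\rho/R}+\nu\big)\le\nu_\ell\,e^{\rho/R}.\tag{6}$$

Now let $g\in\widetilde{\mathcal G}_\ell$. Since $\widetilde{\mathcal G}_{\ell-1}$ is convex and symmetric, $g$ is a combination of functions $e^{iR\mathcal Ag'}$ whose coefficients have total modulus at most $K$.

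The map $\mathcal A$ is linear. So a product of $k$ such functions is $e^{ikR\mathcal Ag''}$, where $g''\in\widetilde{\mathcal G}_{\ell-1}$ is the average of the $k$ functions $g'$. By (6),
$$\mathrm{err}_\ell(g^k)\le\nu_\ell(eK)^k\qquad(k\ge0).\tag{7}$$
The exponential series converges uniformly because $g$ is bounded. Hence
$$\mathrm{err}_\ell\big(e^{i\rho g/\sqrt D}\big)\le\nu_\ell\sum_{k\ge0}\frac1{k!}\Big(\frac{eK\rho}{\sqrt D}\Big)^k\le\nu_\ell\,e^{\rho/R},$$
where the last step uses $\sqrt D\ge eRK$. This proves (5).

Finally, take $\ell=L$ and $k=1$ in (7). This gives
$$|\mathbb E[F(g-\Pi_Lg)]|\le eK\nu_L\le K\tau .$$
By (1) and $\|g\|_2\le K$, we also have $|\mathbb E[F\,\Pi_Lg]|\le K\|\mathbb E[F\phi_L]\|$. ∎

### B.4 Optimization

**Proof of Theorem 3.1.** The function $J(\cdot,y)$ is nonnegative, convex, $1$-Lipschitz and $1$-smooth, with $J(0,y)\le1/2$. Clipping to $[-H,H]$ does not increase it, since $|p'|=1$ outside that interval.

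The vector $\Theta$ is sub-orthonormal, by $(a+b)^2\le2a^2+2b^2$. By the invariance of $F$,
$$c:=\mathbb E[r\Theta]=2^{-1/2}\big(\mathbb E[F\phi_L],\ \mathbb E[rh]/H\big).$$
Call step 3 accurate if $\|\hat c-c\|\le\tau$. Suppose for now that all steps are accurate.

*Termination.* An update occurs only when $\|c\|>2\tau$. By smoothness, it lowers $\mathbb EJ$ by at least
$$\hat c\cdot c-\tfrac12\|\hat c\|^2=\tfrac12\big(\|c\|^2-\|\hat c-c\|^2\big)\ge\tfrac32\tau^2 .$$
Hence there are at most $1+1/(3\tau^2)\le\tau^{-2}$ rounds.

*Risk.* At termination, $\|c\|\le4\tau$. Take any $f=Bg\in B\mathcal G_L$, and put $\tilde f=B\tilde g$ with $\tilde g$ from Lemma B.1. Convexity and Lemma B.4 give
$$\mathbb EJ(h,y)-\mathbb EJ(\tilde f,y)\le\mathbb E[rh]-\mathbb E[F\tilde f]\le4\sqrt2\,\tau H+BK(4\sqrt2+1)\tau\le13\tau H .$$
Since $|\tilde f|\le BK$, we have $p(\tilde f)=0$. Therefore
$$\mathrm{Risk}(h)\le\mathrm{Risk}(\tilde f)+26\tau H\le\mathrm{Risk}(f)+\frac{5LB}R+\frac\epsilon2=\mathrm{Risk}(f)+\epsilon .$$

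*Probability.* Fresh boxes are independent of all earlier data. If the earlier steps were accurate, then $\dim\Psi_t\le m^2$ and $\dim\Theta\le m+1$. Independence of the $P^\omega$ gives $\mathbb E\|\widehat M-M\|^2\le m^{2q}/n$. Similarly, $\mathbb E\|\hat c-c\|^2\le(m+1)/n$.

So each step is the first inaccurate one with probability at most $m^{2q}/(n\lambda^2)\le\tau^2/(400LD)$. There are at most $\tau^{-2}(LD+1)$ steps to consider. Together with Lemma A.2, the failure probability is at most $0.01$.

*Cost.* Take $n_*=m+\lceil\tau^{-2}\rceil(LD+1)n$. Condition (3) gives $\tau^{-1}\le4\sqrt D$. Hence
$$\nu^{-1}=D^{O(L)},\qquad m=D^{O(Lq)},\qquad n_*=D^{O(Lq^2)} .$$
The number of operations is $d$ times a fixed polynomial in $n_*$, $m^{2q}$ and $D^L$. Substituting $q=2^L$ completes the proof. ∎

**Proof of Theorem 3.2.** Run Algorithm 1 with $q=2$, using resampled pairs in place of boxes. Let $P$ be the first $t$ children of $Z_\ell$, and let $X'$ be $X$ with $P$ replaced by an independent copy $P'$. Then
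$$M=\mathbb E\big[F(X)F(X')\,\Psi_t(P)\otimes\Psi_t(P')\big].$$
One application of Cauchy–Schwarz gives
$$\|(a\cdot\Psi_t)\,b\|_{(\ell)}^2\le\mathbb E\big|\mathbb E[F\,(a\cdot\Psi_t(P))\mid X\setminus P]\big|^2=M\cdot(a\otimes\bar a)\le2\lambda=\nu^2 .$$
This is the conclusion of Lemma B.2. The rest of the proof is unchanged, and its cost $D^{O(Lq^2)}$ is now $D^{O(L)}$. ∎

## C Hardness

**Proof of Theorem 3.3.** Let $d\to\infty$ and $D=d^k$ for a constant integer $k$. Set $B=12d$ in case (a), and $B=12d\sqrt D$ in case (b). For $k$ large enough, $D\ge B^C$ in case (a) and $D\ge B^{2-c}$ in case (b).

*The target.* Draw $z\sim N(0,I_d)$. The feature is $x=z/(2\sqrt d)$ if $\|z\|\le2\sqrt d$, and $x=0$ otherwise. Truncation has probability $e^{-\Omega(d)}$.

A receptive field consists of $T=D^{L-1}$ level-one arrays, which we call fibers. For fiber $j$, let $S_j=D^{-1/2}\sum w\cdot x$, summed over its features. Define
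$$Z=T^{-1/2}\sum_{j=1}^T\sin(BS_j),\qquad f^*=\sin Z .$$
Labels are signs with conditional mean $f^*$. This law is $\mathfrak S$-invariant.

The function $f^*$ lies in $B\mathcal G_L$. For $L\ge2$, use the activation $\sin(Bs)/B$ in the first and last layers and the identity in between. All centering constants vanish by symmetry. For $L=1$, use $\sin(\sin(Bs))/B$.

Each $BS_j$ is within total variation $o(1)$ of a Gaussian with variance at least $36d$. Hence $\mathbb E\sin^2(BS_j)\ge1/4$. Since $\cos u\le1-u^2/3$ for $|u|\le2$, independence and symmetry give $\mathbb E\cos2Z\le e^{-1/3}$. It follows that $\mathbb E(f^*)^2\ge1/8$.

Using $\ln(1+e^{-u})\le\ln2-u/2+u^2/8$, we obtain $\mathrm{OPT}\le\ln2-3/64$. On the other hand,
$$\ln(1+e^{-yh})=\ln2-\ln\big(1+y\tanh(h/2)\big)\ge\ln2-y\tanh(h/2).$$
So every predictor with risk at most $\mathrm{OPT}+1/50$ satisfies
$$\mathbb E[y\tanh(h/2)]\ge1/40.\tag{8}$$

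*Simulation.* Given CLWE challenges $(z,\theta)$, we assign a phase to each fiber, generating data only when they are requested.

- In case (a), the labeled receptive fields are disjoint. Use one challenge per fiber. Draw its $D$ Gaussian vectors conditionally on their sum being $\sqrt D\,z$, and let its phase be $\theta$. All other nodes receive independent Gaussian vectors.
- In case (b), use one challenge per node. The phase of a fiber is the sum of the $\theta$'s of its nodes.

Draw each requested label with mean $\sin\big(T^{-1/2}\sum_j\sin(\text{phase}_j)\big)$.

If the challenges are planted and no truncation occurs, the phase of fiber $j$ equals $BS_j$ plus noise, modulo $2\pi$. Let $\beta$ be the standard deviation of the CLWE noise. Apart from truncation, each label mean differs from $f^*$ by at most $D^{L/2}\beta$ in expectation.

The learner reads only $\mathrm{poly}(d)$ values. So for a sufficiently small inverse polynomial $\beta$, its view can be coupled to the true model with failure probability $o(1)$.

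*The test.* Run the learner within its time bound. Then estimate the left side of (8) to within $1/100$, with confidence $0.99$, on newly simulated receptive fields. Treat any evaluation of the predictor that exceeds its time bound as $0$.

For planted challenges, the expectation is at least $1/40-o(1)$ with probability at least $2/3-o(1)$. For uniform challenges, a new label has mean zero and is independent of its features and of the predictor, so the expectation is $0$. Thresholding the estimate at $1/80$ distinguishes the two cases with constant advantage, which contradicts CLWE. ∎
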